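# Convergence of a semi-implicit wetting and drying scheme to Lipschitz flows, uniformly in the Froude number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-implicit shallow water models take time steps that ignore the speed of gravity waves, and they keep the depth nonnegative by solving a *piecewise linear system*. A staggered scheme of this kind is analyzed here on unstructured orthogonal meshes of a periodic two-dimensional domain. For every time step it is uniquely solvable, conserves volume and dissipates energy. Its error in the energy norm is shown to be $O(\Delta x^{1/2})$ for Lipschitz flows with dry regions, provided the flow has a suitable continuation over dry land. The time step is proportional to $\Delta x$ and obeys a Courant condition on the flow velocity alone, and one parameter of the scheme must be at least four times the flow speed. The error constant involves bounds on the bottom, the velocity and the surface pressure $g\eta$, but is otherwise independent of the gravity parameter $g\ge1$. No bound on the computed solution is assumed, and the exponent $1/2$ is sharp for this class of flows. As $g\to\infty$ and $\Delta x\to0$, the scheme converges to Lipschitz solutions of the lake equations in a basin with a sloping shore. A gradient component is allowed in the initial velocity if also $g\Delta t^2\to\infty$.

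**Key words.** piecewise linear systems, wetting and drying, semi-implicit methods, shallow water equations, relative energy, low Froude number.

**AMS subject classifications.** 65M08, 65M15, 76M12, 35R35.

## 1. Introduction

In dimensionless variables, a shallow layer of water is governed by

$$H_t+\operatorname{div}(Hu)=0,\qquad H\,(u_t+u\cdot\nabla u+g\nabla\eta)=0,\qquad H=\max\{0,h+\eta\}. \tag{1.1}$$

Here $h(x)$ is the depth of the bottom below a reference level, $\eta$ is the surface elevation, and $g$ is the inverse square of a reference Froude number. In lakes and estuaries $g$ is large. Semi-implicit methods [6, 8] therefore treat the surface gradient implicitly, so that the time step need not resolve the celerity $\sqrt{gH}$.

Brugnano and Casulli [5] showed how such methods can let cells become dry. Keeping the maximum in the discrete mass balance leads to a system

$$\max\{\mathbf 0,\mathbf x\}+T\mathbf x=\mathbf b. \tag{1.2}$$

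The following case of their Theorems 2.5 and 2.6 will be used. Let $T$ be an irreducible, symmetric, positive semidefinite $n\times n$ matrix whose null space is spanned by a vector $\mathbf v>0$. Suppose that adding any nonzero nonnegative diagonal matrix to $T$ gives a Stieltjes matrix, and that $\mathbf v^\top\mathbf b>0$. Then (1.2) has exactly one solution, and a Newton-type iteration started from a positive vector finds it in at most $n+1$ steps.

Thus a large step can always be computed. The question addressed here is whether a sequence of such steps approximates the flow, when a shoreline is present and gravity waves cross arbitrarily many cells per step.

Let $\Omega$ be a flat two-dimensional torus; a closed basin is included by surrounding it with dry land. Write $s^\pm=\max\{0,\pm s\}$. An exact flow is described by its velocity $U$ and surface pressure $P=g\eta$, both continued over the dry region. Set

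$$\phi=h+P/g,\qquad \bar H=\phi^+,\qquad r=\phi_t+\operatorname{div}(\phi U),\qquad R=U_t+U\cdot\nabla U+\nabla P.$$

The flows considered satisfy, for some constant $\Lambda$, the two properties

**S1:** $h$, $U$ and $P$ are Lipschitz on $\Omega\times[0,t_f]$, and they and their first derivatives are bounded by $\Lambda$;

**S2:** $|r|\le\Lambda\phi^-$ and $|R|^2\le\Lambda g\phi^-$ almost everywhere.

In the wet region **S2** says that (1.1) holds. In the dry region it restricts the continuation. It is automatic if (1.1) holds, $h,U,P\in C^{1,1}$, and $\phi^-$ is at least a fixed multiple of the distance from the wet region, because $r$ and $R$ are then Lipschitz and vanish in that region. When $g$ is large, a moderate $\Lambda$ excludes fast gravity waves of appreciable amplitude, which a large step could not follow.

The main result, Theorem 3.3, bounds the squared error in the energy norm by $C\Delta x$, where $C$ depends on $\Lambda$ but not otherwise on $g$. Theorem 3.4 treats the limit $g\to\infty$.

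The closest earlier results keep the depth, or density, away from zero. This is so for the one-dimensional convergence theorem of Bouchut and Lhébrard [3], and for the recent analyses of a staggered scheme [19] and of summation-by-parts schemes [18]. It is also so for the error estimates for viscous compressible flow in [11] and for their low Mach number counterpart [10]. For explicit staggered shallow water schemes, consistency under assumed bounds on the computed solution is proved in [13]. Energy-stable schemes with a diffusion acting on the surface potential are developed in [16]. The continuous shoreline problem is studied in [14], and the lake equations with vanishing depth in [4]. To the author's knowledge, no earlier error estimate allows dry regions and is also uniform in $g$.

The proof uses the relative energy method [9], with the form of relative potential energy familiar from porous medium flow [15]. There are two specific obstacles.

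- A truncation error in the mass equation would be multiplied by $g$. It is avoided by integrating the hydrostatic thrust exactly over the true bottom, so that the exact flow is never inserted into the discrete mass equation.
- In a dry cell the solution of (1.2) lies below the bottom, and exerts a spurious force on the neighboring cells. Lemma 2.3 and inequality (2.10) bound this force by the dissipation of the scheme.

The scheme and its stability are presented in Section 2, and the error estimates are proved in Section 3. Section 4 applies them to explicit flows and shows that the rate is sharp. Section 5 summarizes the results and their limits.

## 2. The semi-implicit scheme

Let $\Omega$ be divided, edge to edge, into convex polygons $K$ of diameter at most $\Delta x$. Each $K$ is inscribed in a circle whose center $x_K$ lies in $K$. The distance $d_{K\sigma}$ from $x_K$ to each edge $\sigma$ of $K$ is at least $c_0\Delta x$, with $c_0>0$ fixed. Quasi-uniform meshes of rectangles or of uniformly acute triangles qualify.

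Each edge $\sigma$ has a unit normal $n$, pointing from a cell $K$ to a cell $L$. Put $d_\sigma=d_{K\sigma}+d_{L\sigma}$ and $[f]=f_L-f_K$. The midpoint $x_\sigma$ is the foot of the perpendicular from $x_K$, so the divergence theorem gives the identity of Perot [17],

$$\sum_{\sigma\subset\partial K}|\sigma|\,d_{K\sigma}\,n\,n^\top=|K|\,I. \tag{2.1}$$

The state at time $t_\ell=\ell\Delta t$ consists of depths $H_K\ge0$ and velocities $u_K\in\mathbb R^2$. Primes denote values at $t_{\ell+1}$. Let $h_K=\max_K h$. As in hydrostatic reconstruction [1] and subgrid methods [7], the depth over the true bottom is

$$a_K(x)=\big(H_K-h_K+h(x)\big)^+,\qquad x\in K.$$

On each edge define

$$m_\sigma=\frac{d_{K\sigma}H_K+d_{L\sigma}H_L}{d_\sigma},\qquad a_\sigma(x)=\frac{d_{K\sigma}a_K(x)+d_{L\sigma}a_L(x)}{d_\sigma},\qquad A_\sigma=\frac1{|\sigma|}\int_\sigma a_\sigma\,ds.$$

If $|\nabla h|\le\Lambda$, then

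$$0\le H_K-a_K\le\Lambda\Delta x,\qquad 0\le m_\sigma-A_\sigma\le\Lambda\Delta x. \tag{2.2}$$

An edge is *open* if $A_\sigma>0$ and *closed* otherwise. Fix a speed $\alpha>0$. On open edges let

$$c_\sigma=\frac{g\Delta t\,A_\sigma^2}{m_\sigma d_\sigma},\qquad \alpha_\sigma=(\alpha-c_\sigma)^+,$$

and on closed edges let $\alpha_\sigma=0$.

A time step has two stages. The first determines the new elevations $\eta_K$ and the edge velocities $u_\sigma$ from

$$u_\sigma=\tilde u_\sigma-g\Delta t\,\frac{A_\sigma}{m_\sigma}\frac{[\eta]}{d_\sigma},\qquad \tilde u_\sigma=\frac{d_{K\sigma}H_Ku_K+d_{L\sigma}H_Lu_L}{d_\sigma m_\sigma}\cdot n, \tag{2.3}$$

$$|K|(H_K'-H_K)+\Delta t\sum_{\sigma\subset\partial K}Q_{K\sigma}=0,\qquad H_K'=(h_K+\eta_K)^+. \tag{2.4}$$

The discharge from $K$ to $L$ is

$$Q_\sigma=Q_{K\sigma}=-Q_{L\sigma}=|\sigma|\big(A_\sigma u_\sigma-\alpha_\sigma[\eta]\big).$$

If $m_\sigma=0$, set $u_\sigma=\tilde u_\sigma=0$. If $K$ has no open edge, set $\eta_K=H_K-h_K$.

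The second stage reconstructs the cell velocities and limits them:

$$\hat u_K=\frac1{|K|}\sum_{\sigma\subset\partial K}|\sigma|d_{K\sigma}u_\sigma n,\qquad u_K^\circ=\frac{\hat u_K}{\max\{1,|\hat u_K|/\alpha\}}. \tag{2.5}$$

It then transports them by the linear upwind scheme

$$|K|H_K(u_K'-u_K^\circ)+\Delta t\sum_{\sigma\subset\partial K}Q_{K\sigma}^-\,(u_K'-u_L')=0, \tag{2.6}$$

where $L$ is the cell across $\sigma$. In a dry cell without inflow, set $u_K'=0$. Transporting momentum with the discrete mass flux is a standard way to obtain a kinetic energy balance (see, e.g., [12]).

**Remark 1.** Equations (2.3)–(2.4) follow [6, 8], with averaged edge depths as in [5], but they do not reproduce those schemes exactly. The factor $A_\sigma/m_\sigma$ equals one on a flat bottom. The term $\alpha_\sigma$ puts a floor under the conductance of an open edge. It vanishes wherever $m_\sigma\ge\max\{2\Lambda\Delta x,\ 8\alpha\Delta x/(g\Delta t)\}$. The limiter acts only on speeds above $\alpha$. No minimum depth is imposed, and no water crosses an edge between two dry cells.

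**Lemma 2.1.** *For all $g,\Delta t>0$ the step (2.3)–(2.6) has a unique solution. It conserves $\sum_K|K|H_K$ and gives $H_K'\ge0$ and $|u_K'|\le\alpha$. A state with zero velocity, in which $H_K-h_K$ has no jump across any open edge, is left unchanged.*

*Proof.* On an open edge,
$$Q_\sigma=|\sigma|\big(A_\sigma\tilde u_\sigma-\max\{c_\sigma,\alpha\}[\eta]\big).$$
Consider a connected component, with at least two cells, of the graph of open edges. In the unknowns $|K|^{1/2}(h_K+\eta_K)$, equations (2.4) divided by $|K|^{1/2}$ take the form (1.2). The matrix is a symmetrically scaled Laplacian of a connected graph, with null vector $v_K=|K|^{1/2}$. The number $\mathbf v^\top\mathbf b$ is the water volume of the component, which is positive. Hence the result quoted from [5] applies. Summing (2.4) gives conservation.

Except in dry cells without inflow, (2.6) expresses $u_K'$ as a convex combination of $u_K^\circ$ and of the upstream values $u_L'$. Suppose that $\max|u'|>\max|u^\circ|$. A cell attaining this maximum must have $H_K=0$, and an upstream neighbor must attain it too. Water would then cross an edge between two dry cells, which is impossible. Thus $\max|u'|\le\max|u^\circ|\le\alpha$. Taking $u^\circ=0$ shows that the linear system is nonsingular. The last assertion follows by substitution. ∎

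For $a\ge0$ and $\varphi\in\mathbb R$, define

$$\beta(a,\varphi)=\tfrac12a^2-a\varphi+\tfrac12(\varphi^+)^2=\tfrac12(a-\varphi^+)^2+a\varphi^-\ge0.$$

**Lemma 2.2.** *For fixed $\zeta$ and $\eta$, the quantity $\beta\big((h+\zeta)^+,h+\eta\big)$ is nondecreasing in $h$ and is at most $(\zeta-\eta)^2/2$. Moreover,*

$$|\beta(a,\varphi+s)-\beta(a,\varphi)|\le\beta(a,\varphi)+s^2. \tag{2.7}$$

*Proof.* Differentiation in $\zeta$ shows that the first quantity equals $\int_\eta^\zeta(s-\eta)\,1_{\{h+s>0\}}\,ds$, which gives the first two claims. The derivative $\partial_\varphi\beta=\varphi^+-a$ has Lipschitz constant one. The left side of (2.7) is therefore at most $|a-\varphi^+||s|+s^2/2$, and Young's inequality finishes the proof. ∎

The next result compares the force in (2.3), which uses old depths, with the jump of the exact hydrostatic thrust at the new time. Put $B_K=\beta(H_K,h_K+\eta_K)$.

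**Lemma 2.3.** *At every point of an edge $\sigma$,*

$$\Big|a_\sigma[\eta]-\tfrac12\big[(a')^2\big]\Big|\le B_K+B_L+\begin{cases}[\eta]^2&\text{if $\sigma$ is open},\\0&\text{if $\sigma$ is closed}.\end{cases}$$

*Proof.* Let $\varphi_K=h(x)+\eta_K$. Since $h(x)\le h_K$, one has $a_K'=\varphi_K^+$, and Lemma 2.2 gives $\beta(a_K,\varphi_K)\le B_K$. The same holds for $L$. For every $a\ge0$,

$$a[\eta]-\tfrac12\big[(a')^2\big]=\beta(a,\varphi_K)-\beta(a,\varphi_L).$$

By (2.7), the modulus of this expression is at most $B_K+[\eta]^2$ for $a=a_K$, and at most $B_L+[\eta]^2$ for $a=a_L$. A convex combination proves the claim for open edges. On a closed edge $a_K=a_L=0$, so the two terms on the right lie in $[0,B_K]$ and $[0,B_L]$. ∎

The discrete energy is

$$\mathcal E=\sum_K|K|\Big(\tfrac12H_K|u_K|^2+g\beta(H_K,h_K)\Big).$$

Below, $\sum_{K,\sigma}$ runs over all cells and their edges. Let $D=D_1+\dots+D_5$, where

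$$\begin{aligned}
D_1&=\tfrac12\sum_{K,\sigma}|\sigma|d_{K\sigma}H_K(u_\sigma-u_K\cdot n)^2,\\
D_2&=\tfrac12\sum_K|K|H_K\big(|\hat u_K|^2-|u_K^\circ|^2\big),\\
D_3&=\tfrac12\sum_K|K|H_K|u_K'-u_K^\circ|^2+\tfrac12\Delta t\sum_\sigma|Q_\sigma|\,|[u']|^2,\\
D_4&=g\sum_K|K|B_K,\qquad\qquad D_5=g\Delta t\sum_\sigma|\sigma|\alpha_\sigma[\eta]^2.
\end{aligned}$$

Write $\mu_\sigma=|\sigma|d_\sigma m_\sigma$. By (2.1), $\sum_\sigma\mu_\sigma$ is twice the water volume. Because $\tilde u_\sigma$ is a weighted mean,

$$2D_1=\sum_\sigma\mu_\sigma(u_\sigma-\tilde u_\sigma)^2+\sum_{K,\sigma}|\sigma|d_{K\sigma}H_K(\tilde u_\sigma-u_K\cdot n)^2. \tag{2.8}$$

**Theorem 2.4.** *For all $g,\Delta t>0$ one has $\mathcal E'+D\le\mathcal E$.*

*Proof.* For any cell values $f_K$, equation (2.4) gives

$$\sum_K|K|(H_K'-H_K)f_K=\Delta t\sum_\sigma Q_\sigma[f]. \tag{2.9}$$

Multiply (2.3) by $\mu_\sigma u_\sigma$, sum over the edges and use (2.1). This yields

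$$\tfrac12\sum_\sigma\mu_\sigma u_\sigma^2-\tfrac12\sum_K|K|H_K|u_K|^2+D_1=-g\Delta t\sum_\sigma|\sigma|A_\sigma u_\sigma[\eta].$$

By (2.1), $\hat u_K$ is the weighted least squares fit to the normal components $u_\sigma$. Hence $\sum_K|K|H_K|\hat u_K|^2\le\sum_\sigma\mu_\sigma u_\sigma^2$. The limiter lowers the kinetic energy by $D_2$. Multiplying (2.6) by $u_K'$ and using (2.9) with $f=|u'|^2/2$ shows that transport lowers it by $D_3$.

Finally, the definition of $\beta$ gives
$$\eta_K(H_K'-H_K)=\beta(H_K',h_K)-\beta(H_K,h_K)+B_K.$$
By (2.9) with $f=g\eta$, the potential energy therefore changes by
$$g\Delta t\sum_\sigma|\sigma|A_\sigma u_\sigma[\eta]-D_4-D_5.$$
Adding these contributions proves the theorem. ∎

On open edges, $\alpha=\alpha_\sigma+\min\{\alpha,c_\sigma\}$ and $g\Delta t|\sigma|c_\sigma[\eta]^2=\mu_\sigma(u_\sigma-\tilde u_\sigma)^2$. Consequently

$$\begin{aligned}
Z:=\frac\alpha4\,g\Delta t\sum_{\sigma\ \rm open}|\sigma|[\eta]^2
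&=\frac{D_5}4+\frac14\sum_{\sigma\ \rm open}\min\Big\{1,\frac\alpha{c_\sigma}\Big\}\mu_\sigma(u_\sigma-\tilde u_\sigma)^2\\
&\le\frac{D_5}4+\frac{D_1}2.
\end{aligned}\tag{2.10}$$

## 3. The error estimates

Throughout this section $g\ge1$, property **S1** holds, and

$$\Delta t=\nu\Delta x,\qquad 4\|U\|_\infty\le\alpha,\qquad 2\Delta t\,\|U\|_\infty|\partial K|\le|K|\quad\text{for all }K, \tag{3.1}$$

with $\nu>0$ fixed. The initial state satisfies $|u_K^0|\le\alpha$ and $H_K^0=(h_K+\eta_K^0)^+$, where $g|\eta_K^0|\le\Lambda$.

The constants $C$, and those implied by $O(\cdot)$, depend only on $\Omega,t_f,c_0,\nu,\alpha$ and $\Lambda$. The mesh size is below a threshold that depends on the same quantities. **None of these constants depends on $g$.**

By Lemmas 2.1 and 2.2 and Theorem 2.4, the volume, the cell velocities, $\mathcal E$ and $D$ are bounded by $C$ at every step. Cell values are identified with piecewise constant functions, and $a$ denotes the function equal to $a_K$ on $K$.

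**Lemma 3.1.** *Let $n_K$ be the outward normal of $K$. Each of the quantities*

$$\sum_K|K|\big(|H_K'-H_K|+H_K|u_K'-u_K|\big),$$

$$\Delta x\sum_{K,\sigma}\big|Q_{K\sigma}-|\sigma|H_Ku_K\cdot n_K\big|,\qquad \Delta x\sum_\sigma|Q_\sigma|\big(|[u']|+\Delta x\big)$$

*is at most $C(\sqrt D+\Delta x)$.*

*Proof.* One has $(H_K'-H_K)^2\le2B_K$ and $|\hat u_K-u_K^\circ|^2\le|\hat u_K|^2-|u_K^\circ|^2$. The least squares property gives $\sum_K|K|H_K|\hat u_K-u_K|^2\le2D_1$. Together with the definition of $D_3$ and the Cauchy–Schwarz inequality, these prove the first bound.

For the second, orient $\sigma$ away from $K$ and write

$$\frac{Q_\sigma}{|\sigma|}-H_Ku_K\cdot n=A_\sigma(u_\sigma-\tilde u_\sigma)+H_K(\tilde u_\sigma-u_K\cdot n)-\alpha_\sigma[\eta]+(A_\sigma-H_K)\tilde u_\sigma.$$

Multiply the moduli by $\Delta x|\sigma|$ and sum, noting that $\Delta x|\partial K|\le C|K|$. The first two terms contribute $O(\sqrt D)$ by (2.8). So does the third, because (2.10) gives
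$$\Delta x\sum_{\sigma\ \rm open}|\sigma||[\eta]|\le C\sqrt D.$$
In the fourth term $|\tilde u_\sigma|\le\alpha$. On a closed edge $|A_\sigma-H_K|=H_K\le\Lambda\Delta x$, while on an open edge

$$|A_\sigma-H_K|\le|H_K'-H_K|+|H_L'-H_L|+|[\eta]|+C\Delta x.$$

All these terms have already been estimated.

The second bound implies $\Delta x\sum_\sigma|Q_\sigma|\le C$. The third now follows from the Cauchy–Schwarz inequality and the definition of $D_3$. ∎

For fields $V$ and $S$ with cell means $V_K$ and $S_K$, define the relative energy

$$E(H,u\mid V,S)=\sum_K|K|\Big(\tfrac12H_K|u_K-V_K|^2+g\beta(H_K,h_K+S_K/g)\Big).$$

Let $E^\ell$ be its value for the state at time $t_\ell$, with $(V,S)=(U,P)(\cdot,t_\ell)$. By (2.7) and the monotonicity in Lemma 2.2,

$$\int_\Omega\Big(H^\ell|u^\ell-U(\cdot,t)|^2+g\beta\big(a^\ell,\phi(\cdot,t)\big)\Big)dx\le C(E^\ell+\Delta x^2)\qquad\text{if }|t-t_\ell|\le\Delta t. \tag{3.2}$$

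The central estimate allows $(U,P)$ to be an approximate solution.

**Lemma 3.2.** *Suppose that, for some $\rho\ge0$, almost everywhere and for all $y\ge0$,*

$$y|R|^2+g|y-\bar H|\,|r|\le C\big(g\beta(y,\phi)+\rho\big). \tag{3.3}$$

*Then*

$$\begin{aligned}
E^{\ell+1}-E^\ell&+D_1+D_5+\tfrac12(D_2+D_3+D_4)\\
&\le Z+C\Delta t\big(E^\ell+E^{\ell+1}+\sqrt D+\Delta x+\rho\big).
\end{aligned}\tag{3.4}$$

*Consequently, $E^\ell\le C(E^j+\Delta x+\rho)$ whenever $0\le t_j\le t_\ell\le t_f$.*

*Proof.* Write $X\simeq Y$ if $|X-Y|\le C\Delta t(\sqrt D+\Delta x)$. Let $\iint$ denote integration over $\Omega\times(t_\ell,t_{\ell+1})$, and put $w=u-U$, where $u$ is the old cell velocity. Let $V$ and $S$ be the time averages of $U$ and $P$ over the step, with edge means $V_\sigma$ and $S_\sigma$.

*Step 1: splitting the increment.* Equations (2.4) and (2.6) imply

$$|K|(H_K'u_K'-H_Ku_K^\circ)+\Delta t\sum_{\sigma\subset\partial K}Q_{K\sigma}u_{\rm up}'=0,$$

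where $u_{\rm up}'$ is the value upstream of $\sigma$. Also,

$$E(H,u\mid V,S)=\mathcal E+\sum_K|K|H_K\big(\tfrac12|V_K|^2-u_K\cdot V_K-S_K\big)$$

up to a term independent of the state. Theorem 2.4 and (2.9) therefore give

$$E^{\ell+1}-E^\ell+D\le N_1+N_2+N_3.$$

With $\{V\}=(V_K+V_L)/2$, the three terms are

$$\begin{aligned}
N_1&=E^{\ell+1}-E(H',u'\mid V,S)+E(H,u\mid V,S)-E^\ell,\\
N_2&=-\Delta t\sum_\sigma Q_\sigma\big((u_{\rm up}'-\{V\})\cdot[V]+[S]\big),\\
N_3&=-\sum_K|K|H_K(u_K^\circ-u_K)\cdot V_K.
\end{aligned}$$

*Step 2: the change of reference.* The derivatives of $E$ with respect to $V_K$ and $S_K$ are

$$-|K|H_K(u_K-V_K),\qquad -|K|\big(H_K-(h_K+S_K/g)^+\big).$$

All reference values occurring in $N_1$ lie within $O(\Delta t)$ of one another, and of $(U,P)$ on $K\times(t_\ell,t_{\ell+1})$. By Lemma 3.1, the new state may be replaced by the old one in these derivatives. The two increments of the reference values add up to the time integrals of the cell means of $U_t$ and $P_t$. Hence

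$$N_1\simeq-\iint\big(Hw\cdot U_t+(H-\bar H)P_t\big). \tag{3.5}$$

*Step 3: transport.* Splitting each jump at the edge mean gives

$$N_2=-\Delta t\sum_{K,\sigma}Q_{K\sigma}\big((u_{\rm up}'-\{V\})\cdot(V_\sigma-V_K)+S_\sigma-S_K\big).$$

Both $V_\sigma-V_K$ and $S_\sigma-S_K$ are $O(\Delta x)$. Replace, in this order,

- $u_{\rm up}'-\{V\}$ by $u_K'-V_K$,
- $Q_{K\sigma}$ by $|\sigma|H_Ku_K\cdot n_K$,
- $u_K'$ by $u_K$.

These replacements are justified by the third, second and first bounds of Lemma 3.1, respectively. The divergence theorem gives

$$\sum_{\sigma\subset\partial K}|\sigma|(u_K\cdot n_K)(V_\sigma-V_K)=\int_Ku_K\cdot\nabla V\,dx,$$

and likewise for $S$. Since $u_K-V_K=w+O(\Delta x)$,

$$N_2\simeq-\iint H\big((u\cdot\nabla U)\cdot w+u\cdot\nabla P\big). \tag{3.6}$$

*Step 4: the discrete force.* Since $|V_K|\le\alpha/4$, the limiter contributes to $N_3$ at most
$$\frac\alpha4\sum_K|K|H_K|\hat u_K-u_K^\circ|\le\frac{D_2}4.$$
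By (2.1), the rest of $N_3$ is

$$-\sum_{K,\sigma}|\sigma|d_{K\sigma}H_K(u_\sigma-u_K\cdot n)\,V_K\cdot n.$$

Replacing $V_K$ by $V_\sigma$ costs $O(\Delta x\sqrt D)$. By (2.3), the result is

$$g\Delta t\sum_\sigma|\sigma|A_\sigma[\eta]\,V_\sigma\cdot n\simeq g\Delta t\sum_\sigma\int_\sigma a_\sigma[\eta]\,V\cdot n\,ds.$$

The last relation is uniform in $g$, because $g\Delta t|\sigma|A_\sigma|[\eta]|=\mu_\sigma|u_\sigma-\tilde u_\sigma|$ and these numbers sum to $O(\sqrt D)$. Lemma 2.3 and (3.1) now yield

$$N_3\le G+Z+\tfrac14D_2+\tfrac12D_4+C\Delta t(\sqrt D+\Delta x), \tag{3.7}$$

where
$$G=\frac{g\Delta t}2\sum_\sigma\int_\sigma\big[(a')^2\big]\,V\cdot n\,ds.$$

*Step 5: the exact thrust.* Inside a cell, $\nabla\big((a')^2/2\big)=a'\nabla h$. Integrating by parts in each cell and using $g\nabla h=g\nabla\phi-\nabla P$ gives

$$G=-g\iint\Big(\tfrac12(a')^2\operatorname{div}U+a'\,U\cdot\nabla\phi\Big)+\iint a'\,U\cdot\nabla P.$$

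The first integral vanishes when $a'$ is replaced by $\bar H$, since its integrand then equals $\operatorname{div}(\bar H^2U/2)$. Subtract this vanishing integral and insert $U\cdot\nabla\phi=r-P_t/g-\phi\operatorname{div}U$. The outcome is the identity

$$G=-g\iint\Big(\beta(a',\phi)\operatorname{div}U+(a'-\bar H)r\Big)+\iint\Big((a'-\bar H)P_t+a'\,U\cdot\nabla P\Big). \tag{3.8}$$

No approximation has been made in the terms multiplied by $g$.

*Step 6: conclusion.* By (2.2) and Lemma 3.1, $\iint|a'-H|\simeq0$. Thus $a'$ may be replaced by $H$ in the last integral of (3.8). Adding (3.5) and (3.6) gives

$$N_1+N_2+G\simeq-\iint\Big(H(w\cdot\nabla U)\cdot w+g\beta(a',\phi)\operatorname{div}U+Hw\cdot R+g(a'-\bar H)r\Big).$$

Because $R$ is bounded,
$$H|w\cdot R|\le H|w|^2+a'|R|^2+C|H-a'|.$$
Hence (3.3) with $y=a'$, together with (3.2), bounds the integral by the last term of (3.4). With (3.7), this proves (3.4).

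Finally, use (2.10) and $C\Delta t\sqrt D\le D/2+C^2\Delta t^2/2$ to obtain

$$E^{\ell+1}-E^\ell\le C\Delta t\,(E^\ell+E^{\ell+1}+\Delta x+\rho).$$

The discrete Gronwall inequality gives the last assertion. ∎

**Theorem 3.3.** *Let $g\ge1$, let the flow satisfy* **S1** *and* **S2**, *and let (3.1) hold. Start the scheme from the cell means $u_K^0$ of $U(\cdot,0)$ and $\eta_K^0$ of $P(\cdot,0)/g$. Then, for $\Delta x\le\Delta x_0$ and all $t_\ell\le t_f$,*

$$\int_\Omega\Big(a^\ell\,|u^\ell-U(\cdot,t_\ell)|^2+g\,\big(a^\ell-\bar H(\cdot,t_\ell)\big)^2\Big)dx\le C\Delta x. \tag{3.9}$$

*The positive constants $C$ and $\Delta x_0$ depend only on $\Omega,t_f,c_0,\nu,\alpha$ and $\Lambda$.*

*Proof.* Since $\bar H\phi^-=0$, property **S2** bounds the left side of (3.3) by $2\Lambda gy\phi^-\le2\Lambda g\beta(y,\phi)$. Thus Lemma 3.2 applies with $\rho=0$, and $E^0=0$. The claim follows from (3.2) and $a^\ell\le H^\ell$. ∎

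**Remark 2.** The gravity wave Courant number $\nu\sqrt{gH}$ is unrestricted in Theorem 3.3. A restriction on the advective Courant number cannot be avoided, because the computed wet region gains at most one layer of cells per step.

As $g\to\infty$, the formal limit of (1.1) is the system of *lake equations*

$$\operatorname{div}(hU)=0,\qquad U_t+U\cdot\nabla U+\nabla P=0\qquad\text{in }\{h>0\}. \tag{3.10}$$

The scheme captures this limit up to the shore. If $g\Delta t^2$ is large, its first step also removes a gradient from the initial velocity, as a projection method [2] would.

**Theorem 3.4.** *Let $g\ge1$, let $(U,P)$ satisfy* **S1** *and (3.10), and let (3.1) hold. Assume that the basin $\{h>0\}$ is nonempty, that $\|h\|_{C^{1,1}}\le\Lambda$, and that $\operatorname{dist}(x,\{h>0\})\le\Lambda h^-(x)$ on $\Omega$. Let $\|\psi\|_{C^{1,1}}\le\Lambda$ and $|U(\cdot,0)+\nabla\psi|\le\alpha$. Start the scheme from $\eta^0=0$ and the cell means of $U(\cdot,0)+\nabla\psi$. Then, for $\Delta x\le\Delta x_0$ and $0<t_\ell\le t_f$,*

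$$\int_\Omega\Big(a^\ell|u^\ell-U(\cdot,t_\ell)|^2+g(a^\ell-h^+)^2\Big)dx\le C\Big(\Delta x+\frac1g+\frac{\|\psi\|_\infty^2}{g\Delta t^2}\Big),$$

*with $C$ and $\Delta x_0$ depending on the same quantities as in Theorem 3.3.*

*Proof.* First (3.3) is verified with $\rho=1/g$. The Lipschitz function $U\cdot\nabla h$ equals $-h\operatorname{div}U$ in the basin, so it vanishes on the shore. Hence $|\operatorname{div}(hU)|\le Ch^-$, and
$$|r|\le C(\phi^-+1/g).$$
The residual $R$ is bounded and vanishes in the basin, while outside the basin $\bar H\le\Lambda/g$. The left side of (3.3) is therefore at most

$$C\big(gy\phi^-+|y-\bar H|+1/g\big)\le C\big(g\beta(y,\phi)+1/g\big).$$

By Lemma 3.2, inequality (3.2) and $|\bar H-h^+|\le\Lambda/g$, it remains only to bound $E^1$.

Consider the first step, and put
$$\delta=\Delta x+1/g,\qquad \psi_\sigma=\nabla\psi(x_\sigma)\cdot n,\qquad z_\sigma=u_\sigma-U(x_\sigma,0)\cdot n,\qquad Y=\sum_\sigma\mu_\sigma z_\sigma^2.$$
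Since $D_1\le C$, one has $Y\le C$. By (2.1) and the choice of initial data,

$$E^0=\tfrac12\sum_\sigma\mu_\sigma\psi_\sigma^2+O(\delta),\qquad D_1=\tfrac12\sum_\sigma\mu_\sigma(z_\sigma-\psi_\sigma)^2+O(\delta).$$

Thus (3.4) gives

$$\tfrac12E^1+\tfrac12Y+\tfrac12D_4+D_5\le Z+\sum_\sigma\mu_\sigma z_\sigma\psi_\sigma+C\delta. \tag{3.11}$$

On an open edge, either $m_\sigma\le2\Lambda\Delta x$, or $A_\sigma\ge m_\sigma/2$ and then $m_\sigma/c_\sigma\le C/g$. In both cases $m_\sigma\min\{1,\alpha/c_\sigma\}\le C\delta$. Since $(u_\sigma-\tilde u_\sigma)^2\le\frac32z_\sigma^2+C$, the identity in (2.10) implies

$$Z\le\tfrac14D_5+\tfrac38Y+C\delta. \tag{3.12}$$

Next, $(m_\sigma-A_\sigma)^2\le\Lambda\Delta x\,m_\sigma$. Replacing $m_\sigma$ by $A_\sigma$ in $\sum_\sigma\mu_\sigma z_\sigma\psi_\sigma$ therefore costs at most $Y/8+C\Delta x$. With $\psi_K=\psi(x_K)$, one has $d_\sigma\psi_\sigma=[\psi]+O(\Delta x^2)$. Moreover, (2.1), (2.2) and $\operatorname{div}(h^+U)=0$ give

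$$\sum_\sigma|\sigma|A_\sigma\big(U(x_\sigma,0)\cdot n\big)[\psi]=\int_\Omega h^+U(\cdot,0)\cdot\nabla\psi\,dx+O(\Delta x)=O(\Delta x).$$

It follows that

$$\sum_\sigma\mu_\sigma z_\sigma\psi_\sigma\le\sum_\sigma|\sigma|A_\sigma u_\sigma[\psi]+\tfrac18Y+C\Delta x. \tag{3.13}$$

Finally, (2.9) and Young's inequality give

$$\begin{aligned}
\sum_\sigma|\sigma|A_\sigma u_\sigma[\psi]
&=\frac1{\Delta t}\sum_K|K|(H_K^1-H_K^0)\psi_K+\sum_\sigma|\sigma|\alpha_\sigma[\eta][\psi]\\
&\le\frac{D_4+D_5}2+\frac{C\|\psi\|_\infty^2}{g\Delta t^2}+\frac Cg.
\end{aligned}$$

Combining this with (3.11)–(3.13) proves the required bound on $E^1$. ∎

For $\psi=0$, the scheme thus converges as $\Delta x\to0$ and $g\to\infty$ with no relation between the two.

## 4. Test problems

The following problems are treated analytically. No computations are reported.

The first is set in the paraboloid $h=1-|x|^2$. Take $U=(-x_2,x_1)$ and $P=|x|^2/2$ for $|x|\le2$. Outside this disk, on a sufficiently large torus, continue $h$ and $P$ by constants and cut off $U$. Then $r=R=0$ in the disk and $\phi\le-1$ outside it. Properties **S1** and **S2** hold with one $\Lambda$ for all $g\ge1$. A single mesh and time step therefore give the bound (3.9) for this whole family of flows.

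In the same basin, Thacker's oscillation [20] is
$$\phi=1-|x-\xi(t)|^2,\qquad U=\dot\xi,\qquad \ddot\xi=-2g\xi.$$
Its shoreline moves, and again $r=R=0$. After a modification on permanently dry land, Theorem 3.3 applies for each fixed $g$. This flow is a gravity wave, so its $\Lambda$ depends on $g$.

The second problem is the dam break onto a dry flat bed $h=0$, for fixed $g$, with initial celerity $c$. In the fan $-ct<x_1<2ct$,

$$P=\tfrac19(2c-x_1/t)^2,\qquad U=\big(\tfrac23(c+x_1/t),\,0\big).$$

On the torus, pair this wave with its mirror image. Between the two fronts take $P=0$ and let $U$ be affine in $x_1$. Then $r=R=0$ almost everywhere. Theorem 3.3 applies on any compact time interval after the release and before the waves meet. Here the solution is only Lipschitz, and the surface is tangent to the bed at the front.

The last problem shows that the rate cannot be improved under the stated assumptions.

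**Proposition 4.1.** *The right side of (3.9) cannot be replaced by $o(\Delta x)$, uniformly over the flows that satisfy* **S1** *and* **S2** *with $\Lambda=2$.*

*Proof.* Let $\Omega$ have periods $2\pi$, and use square cells of side $s$. Take $h=1$, $P=0$, $\alpha=8$, and $\Delta t=\gamma s$ with $\gamma=1/16$. Let

$$U=\big(1,\ k^{-1}\sin k(x_1-t)\big),\qquad k=\lceil s^{-1/2}\rceil.$$

Then **S1**, **S2** and (3.1) hold. The scheme keeps $\eta=0$ and $u_K=(1,v_j)$, where $j$ is the column index, and reduces to
$$v_j'-v_j+\gamma(v_j'-v_{j-1}')=0.$$
Each step divides the squared norm of $v$ by $1+4\gamma(1+\gamma)\sin^2(ks/2)$. As $s\to0$ and $t_\ell\to t>0$, the ratio of the computed to the exact squared norm therefore tends to $e^{-(1+\gamma)t}<1$. Hence the squared error is at least a positive multiple of $k^{-2}$, and so of $\Delta x$. ∎

## 5. Conclusions

A semi-implicit staggered scheme built on the piecewise linear system (1.2) has been shown to converge, with the sharp order $1/2$, to flows with dry regions that satisfy **S1** and **S2**. Under (3.1), neither the time step nor the error constant depends on the celerity, except through the bounds on the exact flow. The same scheme approximates Lipschitz solutions of the lake equations up to a sloping shore.

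The maximum in (1.2) does more than prevent negative depths. It supplies the dissipation $B_K$ which, together with a floor on the conductance of open edges, controls the error in the hydrostatic force at the shoreline.

The proofs use that floor and the velocity limiter, so they do not apply unchanged to schemes that omit them. Flows with bores, bottom friction and open boundaries have not been treated.

## References

[1] E. Audusse, F. Bouchut, M.-O. Bristeau, R. Klein, and B. Perthame, *A fast and stable well-balanced scheme with hydrostatic reconstruction for shallow water flows*, SIAM J. Sci. Comput., 25 (2004), pp. 2050–2065.

[2] A. J. Chorin, *Numerical solution of the Navier–Stokes equations*, Math. Comp., 22 (1968), pp. 745–762.

[3] F. Bouchut and X. Lhébrard, *Convergence of the kinetic hydrostatic reconstruction scheme for the Saint Venant system with topography*, Math. Comp., 90 (2021), pp. 1119–1153.

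[4] D. Bresch and G. Métivier, *Global existence and uniqueness for the lake equations with vanishing topography: elliptic estimates for degenerate equations*, Nonlinearity, 19 (2006), pp. 591–610.

[5] L. Brugnano and V. Casulli, *Iterative solution of piecewise linear systems*, SIAM J. Sci. Comput., 30 (2008), pp. 463–472.

[6] V. Casulli, *Semi-implicit finite difference methods for the two-dimensional shallow water equations*, J. Comput. Phys., 86 (1990), pp. 56–74.

[7] V. Casulli, *A high-resolution wetting and drying algorithm for free-surface hydrodynamics*, Int. J. Numer. Methods Fluids, 60 (2009), pp. 391–408.

[8] V. Casulli and R. A. Walters, *An unstructured grid, three-dimensional model based on the shallow water equations*, Int. J. Numer. Methods Fluids, 32 (2000), pp. 331–348.

[9] C. M. Dafermos, *The second law of thermodynamics and stability*, Arch. Rational Mech. Anal., 70 (1979), pp. 167–179.

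[10] E. Feireisl, M. Lukáčová-Medviďová, Š. Nečasová, A. Novotný, and B. She, *Asymptotic preserving error estimates for numerical solutions of compressible Navier–Stokes equations in the low Mach number regime*, Multiscale Model. Simul., 16 (2018), pp. 150–183.

[11] T. Gallouët, R. Herbin, D. Maltese, and A. Novotný, *Error estimates for a numerical approximation to the compressible barotropic Navier–Stokes equations*, IMA J. Numer. Anal., 36 (2016), pp. 543–592.

[12] R. Herbin, W. Kheriji, and J.-C. Latché, *On some implicit and semi-implicit staggered schemes for the shallow water and Euler equations*, ESAIM Math. Model. Numer. Anal., 48 (2014), pp. 1807–1857.

[13] R. Herbin, J.-C. Latché, Y. Nasseri, and N. Therme, *A decoupled staggered scheme for the shallow water equations*, arXiv:1906.11001, 2019.

[14] D. Lannes and G. Métivier, *The shoreline problem for the one-dimensional shallow water and Green–Naghdi equations*, J. Éc. polytech. Math., 5 (2018), pp. 455–518.

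[15] F. Otto, *The geometry of dissipative evolution equations: the porous medium equation*, Comm. Partial Differential Equations, 26 (2001), pp. 101–174.

[16] M. Parisot and J.-P. Vila, *Centered-potential regularization for the advection upstream splitting method*, SIAM J. Numer. Anal., 54 (2016), pp. 3083–3104.

[17] B. Perot, *Conservation properties of unstructured staggered mesh schemes*, J. Comput. Phys., 159 (2000), pp. 58–89.

[18] H. Ranocha, *Convergence of entropy-conservative summation-by-parts discretizations to smooth solutions of hyperbolic conservation laws*, arXiv:2607.27049, 2026.

[19] B. She, C. Wang, and J. Zhao, *Convergence analysis of a MAC scheme for the barotropic Euler system*, arXiv:2607.05105, 2026.

[20] W. C. Thacker, *Some exact solutions to the nonlinear shallow-water wave equations*, J. Fluid Mech., 107 (1981), pp. 499–508.
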